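\documentclass[10pt]{article}
\usepackage[margin=3cm,a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\N}{\mathbb N_0}
\newcommand{\M}{\mathbf M}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\Proj}{\operatorname{Proj}}

\title{Optimal Release of Large Contingency Tables\\ under Gaussian Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The rank-deficient James--Stein mechanism of Kim, Lee, Kwak and Jung releases a contingency table under $\mu$-Gaussian differential privacy (GDP) with less mean squared error than the Gaussian mechanism. Like its empirical Bayes successors, it post-processes Gaussian noise. We construct a $\mu$-GDP mechanism that strictly dominates it on every data set and is asymptotically optimal among \emph{all} $\mu$-GDP mechanisms as the number of cells grows. The optimal error per cell is the value of a variational problem on two cells. For every non-degenerate distribution of cell counts, it is strictly below the optimum for post-processed Gaussian noise, and the ratio can be arbitrarily large. For sparse tables with $n$ records and $p$ cells the solution is explicit. The minimax error is $(1+o(1))\,n\mu^{-1}\sqrt{2\log\{p/(n\mu)\}}$. It is attained with split-normal noise, which we calibrate exactly, whereas the best post-processing of the Gaussian mechanism loses a factor $\sqrt2$.
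\end{abstract}

\section{Introduction}

Tables of counts are among the most common summaries published from confidential data. Differential privacy protects the individuals in such a table by randomizing the release. Since randomization costs accuracy, one would like to know the smallest error compatible with a given level of protection. This paper studies that question for tables with many cells, under the Gaussian differential privacy (GDP) of \citet{DRS}.

Let the sample space be partitioned into $p$ non-empty categories. For a data set $S$ of $n$ records, let $\theta=\theta(S)\in\N^p$ be its vector of counts, where $\N=\{0,1,\dots\}$. The $L_2$-cost of a mechanism $\M$ is $L_2(\M(S))=\E\|\M(S)-\theta(S)\|^2$. One mechanism \emph{strictly dominates} another if its cost is smaller for every $S$. Throughout, $\sigma=\sqrt2/\mu$, and $Z$ is a standard normal variable or vector. The ordinary and the rank-deficient $\mu$-GDP Gaussian mechanisms are
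\[
\M_G=\theta+\sigma Z,\qquad \M_r=\theta+\sigma PZ,\qquad P=I-p^{-1}\one\one^\top .
\]
Let the columns of $U$ be an orthonormal basis of $\one^\perp$, put $w=U\one_{p-1}/\sqrt{p-1}$, and let $\Pi=P-ww^\top$. The rank-deficient James--Stein mechanism of \citet{KLKJ} is
\[
\M_{rJS}=\M_r-(p-4)\sigma^2\,\frac{\Pi\M_r}{\|\Pi\M_r\|^2}.
\]
Their main result (Theorem 6), applied to tables, says that $\M_{rJS}$ strictly dominates $\M_r$ and $\M_G$ when $p\ge5$. All three are \emph{post-processed Gaussian mechanisms}, by which we mean possibly randomized functions of $\M_G(S)$ and $(n,p,\mu)$.

We strengthen this result in two ways. First, we construct a $\mu$-GDP mechanism $\M_*$ that strictly dominates $\M_{rJS}$, and we prove that its cost per cell is asymptotically optimal among all $\mu$-GDP mechanisms. Optimality holds in the worst case, and also locally at each limiting distribution of the cell counts. No post-processed Gaussian mechanism is locally optimal at any distribution other than a point mass. The noise itself must therefore be changed.

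Second, we solve the sparse case explicitly. Consider noise whose right and left tails are Gaussian with scales $1/a$ and $1/b$. We show that adding it to each cell is $\mu$-GDP if and only if $a^2+b^2\le\mu^2$. Almost the whole budget can then be spent on the right tail, which governs the false positives in empty cells. The resulting mechanism attains the sharp minimax constant.

Denoising the Gaussian mechanism by shrinkage or thresholding was proposed by \citet{BW}. The closest later work is \citet{KPJ}, who apply nonparametric empirical Bayes estimators to $\M_G$ and report numerical gains over $\M_{rJS}$. Our lower bounds for post-processed Gaussian mechanisms cover all these procedures. The view of a table through its empirical distribution comes from compound decision theory \citep{Rob,JZ}. Projection onto the convex hull of the feasible answers, and its analysis, are due to \citet{NTZ}, who proved optimality up to polylogarithmic factors. Sharp minimax constants over $\ell_1$ balls in \emph{Gaussian} noise go back to \citet{DJ}. Gaussian noise is known to be nearly optimal among unbiased mechanisms \citep{NT}, and optimal within classes of additive mechanisms that protect every shift in a Euclidean ball \citep{DSZ,AR,WBP}. Our competitors are subject to neither restriction. The split-normal distribution is Fechner's \citep[see][]{Wal}. One-sided noise has been used under a weakened definition of privacy \citep{OSDP}; here the definition is unchanged.

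Section~\ref{s:gdp} recalls the privacy criterion. Section~\ref{s:opt} presents $\M_*$ and the matching lower bound, Section~\ref{s:cmp} compares the optimum with Gaussian mechanisms, and Section~\ref{s:sn} treats sparse tables. Section~\ref{s:disc} discusses the scope of the results. All proofs are in the Appendix.

\subsection{Gaussian differential privacy}\label{s:gdp}

Write $\Phi$ and $\phi$ for the standard normal distribution function and density. Call two distributions $P_1,P_2$ \emph{$\mu$-close} if
\begin{equation}\label{e:close}
P_1(E)\le\Phi\{\Phi^{-1}(P_2(E))+\mu\}\quad\text{for every event }E .
\end{equation}
Taking complements shows that this relation is symmetric. It says that testing $P_1$ against $P_2$ is at least as hard as testing $N(0,1)$ against $N(\mu,1)$. A mechanism is $\mu$-GDP if its output distributions are $\mu$-close whenever two data sets of size $n$ differ in one record. As in \citet{KLKJ}, neighboring tables thus differ by $e_i-e_j$: one count rises while another falls.

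\section{Improving the rank-deficient James--Stein mechanism}\label{s:opt}

\subsection{Cell schemes and a lower bound}

The \emph{profile} of a table is the empirical distribution $\rho_\theta$ of $\theta_1,\dots,\theta_p$. Distributions on $\N$ are compared in $\ell_1$ distance, and $\rho(r)=\sum_x\rho(x)r(x)$. In this section and the next, $\mu$ is fixed.

\begin{defn}
A \emph{cell scheme} consists of a public random seed $u$ and Markov kernels $K_u(\cdot\mid x)$ from $\N$ to $\mathbb R$. Let $P_{x,x'}$ be the law of $(u,Y,Y')$, where $Y\sim K_u(\cdot\mid x)$ and $Y'\sim K_u(\cdot\mid x')$ are independent given $u$. The scheme is a \emph{$\mu$-scheme} if $P_{x+1,x'}$ and $P_{x,x'+1}$ are $\mu$-close for all $x,x'\in\N$. Its \emph{risk} is $r(x)=\E(Y-x)^2$.
\end{defn}

Applying a $\mu$-scheme to every cell, with a common seed, gives a $\mu$-GDP mechanism of cost $p\rho_\theta(r)$. For $X\sim\rho$ independent of $Z$, define
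\[
V_\mu(\rho)=\inf_{\mu\text{-schemes}}\rho(r),\qquad
V^G_\mu(\rho)=\E\{X-\E(X\mid X+\sigma Z)\}^2 .
\]
Clearly $V_\mu\le V_\mu^G\le\sigma^2$. The quantity $V_\mu^G$ is the oracle risk that empirical Bayes denoising aims at. The first theorem shows that dependence between cells cannot improve on $V_\mu$.

\begin{thm}\label{t:lower}
Let $p\to\infty$ and $n/p\to\lambda\in(0,\infty]$, and let $\rho$ have mean at most $\lambda$. For every sequence of $\mu$-GDP mechanisms $\M_p$, there are data sets $S_p$ of size $n$ whose profiles converge to $\rho$ and for which
\[
\liminf_{p\to\infty}p^{-1}L_2(\M_p(S_p))\ge V_\mu(\rho).
\]
If the $\M_p$ are post-processed Gaussian mechanisms, the same holds with $V^G_\mu(\rho)$ in place of $V_\mu(\rho)$.
\end{thm}

\subsection{A dominating and asymptotically optimal mechanism}

Let $\mathcal R(n,p,\mu)=\inf_\M\sup_S L_2(\M(S))$, where the infimum is over all $\mu$-GDP mechanisms. Let $\mathcal R^G(n,p,\mu)$ be the same infimum over post-processed Gaussian mechanisms. Put
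\[
\overline V_\mu(\lambda)=\sup\{V_\mu(\rho):\rho\text{ has mean at most }\lambda\}.
\]

\begin{thm}\label{t:main}
Let $\mu>0$. There are constants $c>0$ and $p_0$, depending only on $\mu$, and a $\mu$-GDP mechanism $\M_*$ for each $p\ge5$, $n\ge1$ and $U$, with the following properties.
\begin{itemize}
\item[(i)] $\M_*$ strictly dominates $\M_{rJS}$. If $p\ge p_0$, then for every $n$ and $S$,
\[
L_2(\M_*(S))\le L_2(\M_{rJS}(S))-c\,\{1+p^{-1}L_2(\M_{rJS}(S))^2\}.
\]
\item[(ii)] For any data sets $S_p$ whose profiles converge to a distribution $\rho$ as $p\to\infty$,
\[
\limsup_{p\to\infty}p^{-1}L_2(\M_*(S_p))\le V_\mu(\rho).
\]
\item[(iii)] If $p\to\infty$ and $n/p\to\lambda\in(0,\infty]$, then $p^{-1}\sup_SL_2(\M_*(S))$ and $p^{-1}\mathcal R(n,p,\mu)$ both converge to $\overline V_\mu(\lambda)$.
\end{itemize}
\end{thm}

By part (ii), one mechanism meets the bound of Theorem~\ref{t:lower} for every $\rho$, without knowing $\rho$. For fixed $p$, the gain of $\M_{rJS}$ over $\M_r$ vanishes as $\|\Pi\theta\|\to\infty$ \citep[Theorem 7]{KLKJ}. In the same limit, the gain in part (i) remains proportional to $p$.

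The mechanism spends a small part of its budget on a Gaussian pilot table, from which it estimates the costs of finitely many cell schemes. It runs the best of them if that scheme is clearly better than $\M_{rJS}$. Otherwise it completes the pilot to a full-budget Gaussian release and applies $\M_{rJS}$ with a periodic correction. The correction uses the integrality of the counts, whose value for estimating a normal mean was observed by \citet{Ham}.

\section{Comparison with post-processed Gaussian mechanisms}\label{s:cmp}

Since GDP is defined by a pair of normal distributions, one might expect $V_\mu=V_\mu^G$. This happens only in the trivial case.

\begin{thm}\label{t:strict}
Let $\mu>0$.
\begin{itemize}
\item[(i)] If $\rho$ is not a point mass, then $V_\mu(\rho)<V^G_\mu(\rho)$.
\item[(ii)] The infimum of $V_\mu(\rho)/V_\mu^G(\rho)$ over two-point distributions is $0$.
\end{itemize}
\end{thm}

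Take any sequence of post-processed Gaussian mechanisms and any non-degenerate $\rho$ as in Theorem~\ref{t:lower}. By Theorems~\ref{t:lower}--\ref{t:strict}, there are tables with limiting profile $\rho$ on which $\M_*$ is better by an amount proportional to $p$. The gap persists in the worst case.

\begin{cor}\label{c:gap}
If $p\to\infty$ and $n/p\to\lambda\in(0,\infty)$, then $\liminf p^{-1}\mathcal R^G(n,p,\mu)>\overline V_\mu(\lambda)$.
\end{cor}

\section{Split-normal mechanisms for sparse tables}\label{s:sn}

\subsection{Calibration for $\mu$-GDP}

For $a\ge b>0$, let $\mathrm{SN}(a,b)$ have density proportional to $e^{-a^2z^2/2}$ for $z\ge0$ and to $e^{-b^2z^2/2}$ for $z<0$, with the same constant on both sides.

\begin{thm}\label{t:sn}
Let $p\ge2$ and $n\ge1$, and let $\xi$ have independent $\mathrm{SN}(a,b)$ coordinates. The mechanism $\theta+\xi$ is $\mu$-GDP if and only if $a^2+b^2\le\mu^2$.
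\end{thm}

The choice $a=b=\mu/\sqrt2$ gives $\M_G$. Taking $b$ small instead reduces the scale of the right tail from $\sqrt2/\mu$ to almost $1/\mu$.

\subsection{The sharp minimax cost}

Let $\Proj$ be the Euclidean projection onto $\{y\in[0,\infty)^p:\sum_jy_j=n\}$. Put $\Lambda=\log\{p/(n\mu)\}$. For $\Lambda\ge4$, define the $\mu$-GDP mechanism
\[
\M_{SN}=\Proj(\theta+\xi),\qquad b=\mu\Lambda^{-1/4},\quad a=\sqrt{\mu^2-b^2}.
\]
Its output is non-negative and has the correct total.

\begin{thm}\label{t:sparse}
(i) There is an absolute constant $C$ such that, whenever $\Lambda\ge4$,
\[
\sup_SL_2(\M_{SN}(S))\le(1+C\Lambda^{-1/4})\,\frac{n\sqrt{2\Lambda}}{\mu}.
\]
(ii) Let $n,p,\mu$ vary so that $\mu$ is bounded, $\Lambda\to\infty$ and $n\mu/\sqrt\Lambda\to\infty$. Then
\[
\mathcal R(n,p,\mu)\sim\frac{n\sqrt{2\Lambda}}{\mu},\qquad
\frac{\mathcal R^G(n,p,\mu)}{\mathcal R(n,p,\mu)}\to\sqrt2,\qquad
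\frac{\sup_SL_2(\M_{rJS}(S))}{\mathcal R(n,p,\mu)}\to\infty .
\]
\end{thm}

The value of $\mathcal R^G$ is the integer counterpart of the result of \citet{DJ}. What is new is the value of $\mathcal R$ and the mechanism attaining it.

\section{Discussion}\label{s:disc}

The theorem of \citet{KLKJ} is stated for any statistic with a rank-deficient sensitivity space. Our results concern frequency tables, its principal application. Domination alone is easy to obtain by projection, and for $p<p_0$ that is all $\M_*$ does. The content of Theorem~\ref{t:main} is that domination with a uniform margin is compatible with optimality among all private mechanisms.

We have no closed form for $V_\mu$, and we give no rate in Theorem~\ref{t:main}(ii). Our constant $c$ is exponentially small in $\mu^{-2}$, so $\M_*$ should be regarded as an existence result. By contrast, $\M_{SN}$ is explicit, and its factor $\sqrt2$ survives as $\mu\to0$. We do not claim that $\M_{SN}$ dominates $\M_{rJS}$, nor that $\M_*$ attains the sparse constant. Finding a single practical mechanism with both properties remains open.

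\appendix

\section{Technical tools for working with cell schemes}\label{a:tools}

We use the following facts from \citet{DRS}.
\begin{itemize}
\item Closeness is preserved by post-processing.
\item The outputs of a $\mu$-GDP mechanism on data sets differing in $k$ records are $k\mu$-close.
\item The adaptive composition of a $\mu_1$-GDP and a $\mu_2$-GDP mechanism is $\sqrt{\mu_1^2+\mu_2^2}$-GDP.
\item Put $H_s(P_1,P_2)=\sup_E\{P_1(E)-e^sP_2(E)\}$. Then $P_1,P_2$ are $\mu$-close if and only if, for all $s\ge0$, both $H_s(P_1,P_2)$ and $H_s(P_2,P_1)$ are at most
$\delta_\mu(s)=\Phi(-s/\mu+\mu/2)-e^s\Phi(-s/\mu-\mu/2)$.
\end{itemize}
Differentiation in $\mu$ gives
\begin{equation}\label{e:delta}
\delta_\mu(s)=\int_0^\mu g_\nu(s)\,d\nu,\qquad
g_\nu(s)=\phi\Big(\frac s\nu-\frac\nu2\Big)=\frac1{\sqrt{2\pi}}\exp\Big(-\frac{s^2}{2\nu^2}+\frac s2-\frac{\nu^2}8\Big).
\end{equation}
The functional $H_s$ is jointly convex. On a compact metric space it is also weakly lower semicontinuous, being a supremum over continuous tests. Hence closeness is preserved by mixtures with a common mixing law, and by weak limits on such spaces.

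Given a table, form a data set from fixed representatives of the categories, in uniformly random order. Neighboring tables can be coupled to give neighboring data sets. So in lower bounds we may assume that the mechanism depends only on the table.

For a $\mu$-scheme, $P_{x+1,x'}$ and $P_{x,x'}$ are also $\mu$-close, as one sees by discarding and redrawing $Y'$. The same holds in the other coordinate. The defining closeness therefore persists if each of the two inputs is first passed through its own non-decreasing $1$-Lipschitz map from $\N$ to $\N$.

\begin{lem}\label{l:reg}
For every $\eps>0$ there are $\mu'<\mu$ and $C_\eps<\infty$, depending only on $\mu$ and $\eps$, with the following property. For every $\mu$-scheme with risk $r$, some $\mu'$-scheme has risk at most $\min\{r+\eps,C_\eps\}$.
\end{lem}

\begin{proof}
Let $\eta,\gamma\in(0,1/2)$ and $s_0=2\log(1/\gamma)$. We modify the scheme in three steps.

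First, in each cell independently, replace $x$ by $(x+\zeta)_+$, where $\Pb(\zeta=k)\propto\gamma^{|k|}$ on $\mathbb Z$. Then $\Pb(\zeta\ne0)\le2\gamma$, and we still have a $\mu$-scheme. Its two-cell likelihood ratios are at most $\gamma^{-2}$, so $H_s=0$ for $s\ge s_0$.

Second, with probability $\eta$, decided by the seed, use the $(\mu/2)$-scheme $x+2\sigma Z$ instead. Now $H_s\le\delta_{\mu/2}(s)$ for $s\ge s_0$, and
\[
H_s\le\delta_\mu(s)-\eta\int_{\mu/2}^\mu g_\nu(s)\,d\nu\qquad\text{for }0\le s<s_0 .
\]
For $s<s_0$ and $\nu\in[\mu/2,\mu]$, we have $|\partial_\nu\log g_\nu(s)|\le C(\mu)s_0^2$. So $g_\nu(s)$ varies by at most a factor $C_1(\mu)\ge1$ for $\nu\in[\mu-\mu/(2s_0^2),\mu]$. By \eqref{e:delta}, we have a $\mu_1$-scheme with $\mu_1=\mu-\eta\mu/(2C_1s_0^2)$.

Third, draw an independent $W=x+\sigma_0Z$ in each cell, with $\sigma_0^2=4/(\mu^2-\mu_1^2)=O(s_0^2/\eta)$. Clip the output to $[W-t,W+t]$, where $t=\gamma^{-1/4}$. By composition this is a $\mu'$-scheme with $\mu'^2=(\mu^2+\mu_1^2)/2$.

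The new absolute error is at most $\sigma_0|Z|+t$. It is also at most the maximum of the unclipped error and $(\sigma_0|Z|-t)_+$. The new risk is therefore bounded by $C_\eps=\E(\sigma_0|Z|+t)^2$, and by
\[
r(x)+4\eta\sigma^2+2\gamma\,\E(\sigma_0|Z|+t)^2+\E(\sigma_0|Z|-t)_+^2 .
\]
Fix $\eta\le\eps/(8\sigma^2)$. As $\gamma\to0$ we have $\sigma_0=O(\log(1/\gamma))$, so the last two terms tend to zero.
\end{proof}

Let $\mathcal F$ be the set of eventually constant, rational-valued functions on $\N$ that bound from above the risk of some $\mu'$-scheme with $\mu'<\mu$. This set is countable.

\begin{lem}\label{l:dense}
(i) $V_\mu$ and $V_\mu^G$ are continuous in $\rho$.
(ii) $V_\mu(\rho)=\inf_{r\in\mathcal F}\rho(r)$.
(iii) $\inf_{r\in\mathcal F}\sup_xr(x)\le\overline V_\mu(\infty)$.
\end{lem}

\begin{proof}
(i) Lemma~\ref{l:reg} gives $V_\mu(\rho')\le V_\mu(\rho)+\eps+C_\eps\|\rho-\rho'\|_1$ for all $\rho,\rho'$. For $V^G_\mu$, clip any estimator based on $Y=x+\sigma Z$ to $[Y-t,Y+t]$. For $t$ large, this also turns a risk $r$ into one bounded by $\min\{r+\eps,C'_\eps\}$, and the same argument applies.

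(ii) Apply Lemma~\ref{l:reg} to a nearly optimal scheme. Round its risk slightly upward on a large finite set, and replace it by a rational constant exceeding $C_\eps$ elsewhere.

(iii) For each $N$, Lemma~\ref{l:reg} gives a $\mu'$-scheme with $r\le C_\eps$ and $N^{-1}\sum_{x<N}r(x)\le\overline V_\mu(\infty)+2\eps$. Neither $\mu'$ nor $C_\eps$ depends on $N$. Spend half of $\mu^2-\mu'^2$ on a Gaussian pilot, and round it to an integer $x+D$. The law of $D$ does not depend on $x$ or $N$.

Divide $\mathbb Z$ into blocks of length $N$ with a public uniform offset. Let $J$ be the first point of the block containing $x+D$. Apply the scheme to $x-J$ clipped to $[0,N-1]$, and add $J$ to the output. By adaptive composition, the total budget is below $\mu$. Given $D$, the points $x$ and $x+D$ lie in different blocks with probability at most $|D|/N$, and clipping then moves the input by at most $|D|$. The position of $x$ within its own block is uniform. So the risk at every $x$ is at most
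\[
\overline V_\mu(\infty)+2\eps+N^{-1}\E\{|D|(2C_\eps+2D^2)\}.
\]
Let $N\to\infty$ and then $\eps\to0$.
\end{proof}

\section{Proofs for Section~\ref{s:opt}}

\subsection{Proof of Theorem~\ref{t:lower}}

Suppose first that $\rho$ has support $\{0,\dots,N\}$ with $N\ge1$, and mean less than $\lambda$. Draw $X_1,\dots,X_{p-1}$ independently from $\rho$, and let $T$ be their sum. If $T\le n$, run the mechanism on the table $(X_1,\dots,X_{p-1},n-T)$, and let $Y_j$ be its $j$th output clipped to $[0,N]$. Otherwise put $Y_j=0$. We claim that
\begin{equation}\label{e:bayes}
\liminf_{p\to\infty}\frac1p\sum_{j<p}\E(Y_j-X_j)^2\ge V_\mu(\rho).
\end{equation}

At an arbitrarily small change in the left side, we may round the $Y_j$ to a fixed finite grid. We may also permute the first $p-1$ cells at random before running the mechanism, and undo the permutation afterwards. This preserves privacy and the average risk, and it makes the pairs $(X_j,Y_j)$ exchangeable.

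We use the sampling argument of \citet{DF}. Let $u_p$ be the empirical distribution of the pairs with $3\le j<p$. Given the empirical distribution of all $p-1$ pairs, which is within $O(1/p)$ of $u_p$, the first two pairs are sampled from it without replacement. Pass to a subsequence that attains the liminf and along which $(u_p,X_1,Y_1,X_2,Y_2)$ converges in law. In the limit, given a random distribution $u$, the two pairs are independent draws from $u$. By the law of large numbers, the first marginal of $u$ is $\rho$ almost surely. Thus $(X_1,X_2)$ is independent of $u$, and the outputs are generated by the kernel $K_u(y\mid x)=u(x,y)/\rho(x)$.

Let $x,x'<N$. Changing $(X_1,X_2)$ from $(x+1,x')$ to $(x,x'+1)$ preserves $T$, and it gives neighboring tables if $T\le n$. So the two conditional laws of $(u_p,Y_1,Y_2)$ are $\mu$-close, and so are their limits. After the input is replaced by $\min(x,N)$, the kernel $K$ is therefore a $\mu$-scheme. Its average risk under $\rho$ equals the liminf, which proves \eqref{e:bayes}.

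For a post-processed Gaussian mechanism, put $W_j=X_j+\sigma Z_j$ for $j<p$. The outputs can be simulated from $(W,T)$. The $X_j$ are independent given $W$, so Pinsker's inequality and the chain rule for mutual information give
\[
\sum_{j<p}\E\{\E(X_j\mid W,T)-\E(X_j\mid W)\}^2\le N^2\sum_{j<p}I(X_j;T\mid W)\le N^2I(X;T\mid W)\le N^2\log(Np).
\]
By orthogonality of conditional expectations, \eqref{e:bayes} holds with $V^G_\mu(\rho)$ in this case.

Fix $\eps>0$. With probability tending to one, $T\le n$ and the profile of the table is within $\eps$ of $\rho$. The loss per cell in \eqref{e:bayes} is at most $N^2$, and clipping did not increase it. So for all large $p$, some table with profile within $\eps$ of $\rho$ has cost at least $p\{V_\mu(\rho)-\eps\}$, or $p\{V^G_\mu(\rho)-\eps\}$ in the Gaussian case.

Finally, any $\rho$ with mean at most $\lambda$ is a limit of distributions of the kind just treated. To see this, truncate it, move a little mass to $0$, and mix in a much smaller uniform component. Lemma~\ref{l:dense}(i) and a diagonal argument complete the proof. \qed

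\subsection{A periodic correction}

Write $Y=\theta+\sigma Z$, $q=p-2$ and $L=L_2(\M_{rJS}(S))$, and put
\[
R=\Pi Y,\qquad \tau=\|\Pi\theta\|^2/\sigma^2,\qquad B=(q-2)\sigma^2/\|R\|^2,\qquad A=1-B .
\]
Then $\M_{rJS}-\theta=\sigma PZ-BR$. The variable $\|R\|^2/\sigma^2$ is distributed as $\chi^2_{q+2K}$ with $K\sim\mathrm{Poisson}(\tau/2)$. Hence $\E A=\E\{2K/(q-2+2K)\}=\tau\,\E\{1/(q+2K)\}$. Stein's risk formula, and Jensen's inequality applied to these two expressions, give
\begin{equation}\label{e:js}
L=\sigma^2\{3+(q-2)\E A\},\qquad \frac{\tau}{q+\tau}\le\E A\le\frac{\tau}{q-2+\tau}.
\end{equation}
Define $v\in\mathbb R^p$ by $v_j=\sin(2\pi Y_j)$. Since $\theta_j$ is an integer, $v_j=\sin(2\pi\sigma Z_j)$. Put
\[
\kappa=\E(\sigma Z_jv_j)=2\pi\sigma^2e^{-2\pi^2\sigma^2},\qquad \M_0=\M_{rJS}-\tfrac\kappa4Av .
\]
The mechanism $\M_0$ is a function of $Y$ and $n$.

\begin{lem}\label{l:per}
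There is $c=c(\mu)>0$ such that $L_2(\M_0(S))\le L-2c(1+L^2/p)$ for all large $p$. Moreover,
\[
\E\big|\,\|\M_0-\theta\|^2-L_2(\M_0(S))\big|=o(p).
\]
Both statements are uniform in $n$, $S$ and $U$.
\end{lem}

\begin{proof}
Constants depend only on $\mu$, and $p$ is large. Let $\alpha=(\E A^2)^{1/2}$. Given $K$, the variable $B$ has mean $b_K=(q-2)/(q-2+2K)$ and variance $2b_K^2/(q-4+2K)$. If $b_K\le1/2$, then $\E(A^2\mid K)\ge1/4$. Otherwise $2K<q$, and the variance is at least $1/(4q)$. Together with \eqref{e:js}, this yields
\begin{equation}\label{e:alpha}
p\alpha^2\ge\tfrac14,\qquad \min(\tau,p)\le2p\alpha,\qquad 1+L^2/p\le Cp\alpha^2 .
\end{equation}

Decompose
\[
\M_{rJS}-\theta=A\sigma Z-B\Pi\theta+e,\qquad e=\sigma ww^\top Z-A\sigma(I-\Pi)Z .
\]
The variable $B$ is stochastically smaller than $(q-2)/\chi_q^2$, so $\|B\|_{L^4}\le C$. The $v_j$ are independent, centered and bounded, so $\|\langle z,v\rangle\|_{L^8}\le C\|z\|$ for every fixed $z$. Since $I-\Pi$ has rank two, H\"older's inequality gives $\|\langle e,v\rangle\|_{L^2}\le C$. Also, $B\|\Pi\theta\|$ equals $B\sigma\sqrt\tau$, and it is at most $B\|R\|+\sigma B\|Z\|\le\sigma\sqrt{qB}+\sigma B\|Z\|$. As $\|B\|_{L^8}$ is bounded too, the $L^4$ norm of $B\|\Pi\theta\|$ is at most $C\sqrt{\min(\tau,p)}$. By \eqref{e:alpha},
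\[
\|\langle e-B\Pi\theta,v\rangle\|_{L^2}\le C\sqrt{p\alpha}.
\]
Next, $\langle\sigma Z,v\rangle$ is a sum of $p$ i.i.d.\ sub-Gaussian variables with mean $\kappa$. Hence $\|(\kappa p/2-\langle\sigma Z,v\rangle)_+\|_{L^2}\le Ce^{-p/C}$. The Cauchy--Schwarz inequality now gives
\[
\E\{A\langle\M_{rJS}-\theta,v\rangle\}\ge\tfrac\kappa2p\alpha^2-Ce^{-p/C}-C\alpha\sqrt{p\alpha}\ge\tfrac\kappa4p\alpha^2,
\]
where we used $p\alpha^2\ge1/4$ and $p\alpha\ge\sqrt p/2$. Since $\E\|Av\|^2\le p\alpha^2$, we obtain $L_2(\M_0(S))\le L-\kappa^2p\alpha^2/16$. The first claim follows from \eqref{e:alpha}.

For the second claim, put $\beta=(q-2)/(q+\tau)$ and $D=(1-\beta)(\sigma Z-\kappa v/4)-\beta\Pi\theta$. Then
\[
\M_0-\theta-D=(\beta-B)(R-\kappa v/4)-\sigma(I-P)Z+\beta\sigma(I-\Pi)Z .
\]
Expanding the square and using \eqref{e:js}, we find
$\E\{(B-\beta)^2\|R\|^2\}=(q-2)\sigma^2(\E B-\beta)\le2\sigma^2$.
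Since $\|R\|^{-2}=B/\{(q-2)\sigma^2\}$, Cauchy--Schwarz then gives $\E(B-\beta)^2=O(p^{-1/2})$. Thus $\E\|\M_0-\theta-D\|^2=O(\sqrt p)$. The vector $\sigma Z-\kappa v/4$ has centered i.i.d.\ coordinates, and $\beta^2\|\Pi\theta\|^2\le\sigma^2q$. So $\|D\|^2$ has mean $O(p)$ and variance $O(p)$, and the claim follows.
\end{proof}

\subsection{Proof of Theorem~\ref{t:main}}

Enumerate $\mathcal F$ as $r_1,r_2,\dots$, and fix a corresponding scheme for each function. Fix $m\ge1$ and put $\eps=1/m$. Choose $\mu_m\in(0,\mu)$ so that the first $m$ schemes are $\mu_m$-schemes. With $c$ as in Lemma~\ref{l:per}, write
\[
\ell=L/p\in[0,\sigma^2],\qquad h=\ell-c\ell^2,\qquad r_*=\min_{k\le m}\rho_\theta(r_k).
\]
We construct a $\mu$-GDP mechanism $\M^{(m)}$ and find $p_m=p_m(\mu)$ such that
\begin{equation}\label{e:oracle}
L_2(\M^{(m)}(S))\le\min\{ph-c,\ p(r_*+6\eps)\}\qquad\text{for all }p\ge p_m\text{ and all }n,S,U.
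\end{equation}

\emph{The pilot.} Draw $W=\theta+\sigma_0Z'$, where $\sigma_0^2=2/(\mu^2-\mu_m^2)$. The bounded function
\[
\psi(y)=\frac1{2\pi}\int_{-\pi}^{\pi}e^{\sigma_0^2\omega^2/2}\cos(\omega y)\,d\omega
\]
satisfies $\E\psi(W_j-x)=1\{\theta_j=x\}$ for integers $x$. Therefore
\[
\hat r_k=r_k(\infty)+\frac1p\sum_{j=1}^p\sum_{x}\{r_k(x)-r_k(\infty)\}\psi(W_j-x)
\]
is unbiased for $\rho_\theta(r_k)$. The inner sum is finite, so Hoeffding's inequality applies.

By \eqref{e:js}, $\ell=\sigma^2\tau/(p+\tau)+O(1/p)$. Let $T=\|\Pi W\|/\sqrt p$. This is a $(\sigma_0/\sqrt p)$-Lipschitz function of $Z'$, and $\E T^2=(\sigma^2\tau+\sigma_0^2q)/p$. So $\E T$ is within $O(p^{-1/2})$ of $(\sigma^2\tau/p+\sigma_0^2)^{1/2}$, uniformly in $\tau$. Put
\[
\hat\ell=\frac{\sigma^2(T^2-\sigma_0^2)_+}{\sigma^2+(T^2-\sigma_0^2)_+},\qquad \hat h=\hat\ell-c\hat\ell^2 .
\]
Both are globally Lipschitz functions of $T$. Let $G$ be the event that $|\hat h-h|\le\eps$ and $|\hat r_k-\rho_\theta(r_k)|\le\eps$ for all $k\le m$. Hoeffding's inequality and Gaussian concentration give $\Pb(G^c)\le C_me^{-p/C_m}$, uniformly in $n,S,U$.

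\emph{The release.} Let $\hat k$ minimize $\hat r_k$ over $k\le m$, and let $E=\{\hat r_{\hat k}<\hat h-3\eps\}$. On $E$, run scheme $\hat k$ with fresh randomness. Otherwise use an independent $W'\sim N(\theta,2\mu_m^{-2}I)$, form
\[
Y=\{(\mu^2-\mu_m^2)W+\mu_m^2W'\}/\mu^2,
\]
and release $\M_0$ computed from $Y$. By adaptive composition, this mechanism is $\mu$-GDP. For the analysis, draw $W'$ in both cases, so that $Y\sim N(\theta,\sigma^2I)$. Then
\begin{equation}\label{e:split}
L_2(\M^{(m)}(S))\le\E\{1_{E^c}\|\M_0-\theta\|^2\}+p\,\E\{1_E\,\rho_\theta(r_{\hat k})\}.
\end{equation}
On $G\cap E$ we have $\rho_\theta(r_{\hat k})\le\min\{h-\eps,\ r_*+2\eps\}$. If $G\cap E^c$ is non-empty, then $h\le r_*+5\eps$.

Suppose that $r_*>h-\eps$. Then $G\cap E$ is empty. Since the $r_k$ are bounded, \eqref{e:split} and Lemma~\ref{l:per} bound the cost by $ph-2c+o(1)$. This gives both bounds in \eqref{e:oracle}.

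Suppose instead that $r_*\le h-\eps$. Then $\ell\ge\eps$, so $L_2(\M_0(S))\le p(h-c\eps^2)$. By the second claim of Lemma~\ref{l:per},
\[
p^{-1}L_2(\M^{(m)}(S))\le\Pb(E^c)(h-c\eps^2)+\Pb(E)\min\{h-\eps,\ r_*+2\eps\}+o(1).
\]
The right side is at most $h-\min(c\eps^2,\eps)+o(1)$. It is also at most $r_*+5\eps+o(1)$, because either $h\le r_*+5\eps$ or $\Pb(E^c)\le\Pb(G^c)$. All error terms are uniform, so \eqref{e:oracle} follows.

\emph{Conclusion.} Take the $p_m$ strictly increasing and set $p_0=p_1$. Define $\M_*=\M^{(m)}$ for $p_m\le p<p_{m+1}$, and $\M_*=\Proj(\M_{rJS})$ for $5\le p<p_0$.

For $p\ge p_0$, part (i) is the first bound in \eqref{e:oracle}. For $p<p_0$, use
$\|\Proj y-\theta\|^2\le\|y-\theta\|^2-\|y-\Proj y\|^2$.
The variable $w^\top\M_{rJS}$ is normal, so $\M_{rJS}$ lies outside the simplex with positive probability, and domination is strict.

Part (ii), also along subsequences, follows from the second bound in \eqref{e:oracle} and Lemma~\ref{l:dense}(ii).

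In part (iii), the lower bound is Theorem~\ref{t:lower}. If $\lambda<\infty$, the profiles of worst-case tables have bounded means. Every subsequence of them therefore has a further subsequence converging to a distribution with mean at most $\lambda$, and part (ii) gives the upper bound. If $\lambda=\infty$, use \eqref{e:oracle} and Lemma~\ref{l:dense}(iii). \qed

\section{Proofs for Section~\ref{s:cmp}}

The next lemma shows that a rapidly oscillating perturbation of the noise costs very little privacy, because the noise in the second cell smooths it.

\begin{lem}\label{l:osc}
There is $C_0=C_0(\mu)\ge1$ with the following property. Let $x_0\in\N$ and $\omega,\alpha\in\mathbb R$. For sufficiently small $\eps>0$, put
\[
h(z)=\cos(\omega z+\alpha)-e^{-\omega^2/2}\cos\alpha,\quad
\eta=4e^{-\omega^2/4}+4\eps,\quad \Delta=C_0\eps\eta,\quad \nu=\mu-\Delta .
\]
On input $x$, output $x+\sqrt2\,\xi/\nu$, where $\xi$ has density $(1+\eps h)\phi$ if $x=x_0$ and density $\phi$ otherwise. This is a $\mu$-scheme.
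\end{lem}

\begin{proof}
Assume $\eps\le1/20$ and $\Delta\le\mu/2$. The constants below depend only on $\mu$, and not on $C_0$. Let $P_1,P_2$ be the unperturbed two-cell normal laws with means $(x+1,x')$ and $(x,x'+1)$, in either order. Let $l=\log(dP_1/dP_2)$. The perturbed laws have the form $P_i'=(1+\eps h_i)P_i$. In terms of the standardized noises $Z_1,Z_2$ under $P_i$, the function $h_i$ is one of
\[
0,\qquad h(Z_1),\qquad h(Z_2),\qquad h(Z_1)+h(Z_2)+\eps h(Z_1)h(Z_2).
\]
In particular $|h_i|\le5$. Conditioning on $l$ is the same as conditioning on $Z_1-Z_2$, after which each $Z_j$ is normal with variance $1/2$. Hence $|\E_{P_i}(h_i\mid l)|\le\eta$.

Fix $s\ge0$. The density of $P_1'-e^sP_2'$ with respect to $P_1$ is $1+\eps h_1-e^{s-l}(1+\eps h_2)$. It has the sign of $l-s$ when $|l-s|>11\eps$, and its absolute value is at most $C\eps$ otherwise. Since $e^sP_2(l>s)\le P_1(l>s)$, it follows that
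\[
H_s(P_1',P_2')\le\delta_\nu(s)+2\eps\eta P_1(l>s)+C\eps P_1(|l-s|\le11\eps).
\]
Under $P_1$, the variable $l$ has density $g_\nu/\nu$. Mills' ratio gives $P_1(l>s)\le Cg_\nu(s)$, and \eqref{e:delta} gives $P_1(|l-s|\le11\eps)\le C\eps g_\nu(s)e^{C\eps s}$. Therefore
\[
H_s(P_1',P_2')\le\delta_\nu(s)+C_1\eps\eta\,g_\nu(s)e^{C_1\eps s}.
\]
On the other hand, integrating \eqref{e:delta} over $[\nu+\Delta/2,\mu]$ gives, for some $c_1>0$,
\[
\delta_\mu(s)-\delta_\nu(s)\ge c_1\Delta\,g_\nu(s)e^{c_1\Delta s^2}.
\]
Since $\Delta\ge\eps^2$, we have $C_1\eps s\le c_1\Delta s^2+C_1^2/(4c_1)$. So $H_s(P'_1,P'_2)\le\delta_\mu(s)$ for all $s\ge0$, provided that $C_0\ge(C_1/c_1)e^{C_1^2/(4c_1)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:strict}]
(i) Suppose that $V_\mu(\rho)=V_\mu^G(\rho)$, and let $x_0$ be an atom of $\rho$. The posterior mean of $X$ given $Y=X+\sigma Z=y$ is
\[
m(y)=\sigma^2\frac{F'(y)}{F(y)},\qquad F(y)=\sum_x\rho(x)\exp\Big(\frac{2xy-x^2}{2\sigma^2}\Big).
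\]
The function $F$ is entire, has period $2\pi i\sigma^2$, and satisfies $|F(y)|\le e^{|y|^2/(2\sigma^2)}$. On the real line, $\log F$ is convex and is $O(1+y^2)$ in absolute value. So $m(y)=O(1+|y|)$ there. Put $J(z)=\{m(x_0+\sigma z)-x_0\}^2$.

Apply $m$ to the output of the scheme in Lemma~\ref{l:osc}. We compute the average risk in two steps. The error $m(Y)-X=\sigma\{Z-\E(Z\mid Y)\}$ has a finite fourth moment. The $\chi^2$ divergence of $N(0,2/\nu^2)$ from $N(0,\sigma^2)$ is $O(\Delta^2)$. By Cauchy--Schwarz, the change of scale alone therefore raises the risk by at most $C\Delta$. By dominated convergence, the perturbation at $x_0$ then adds $\eps\rho(x_0)\E\{J(Z)h(Z)\}+o(\eps)$. By assumption, the total change is non-negative. Dividing by $\eps$ and letting $\eps\to0$ gives
\[
\rho(x_0)\,\E\{J(Z)h(Z)\}\ge-4CC_0e^{-\omega^2/4}.
\]
This holds for all $\alpha$ and $\omega$. Hence $|\int J(z)\phi(z)e^{i\omega z}dz|\le C'e^{-\omega^2/4}$, with $C'$ independent of $\omega$.

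By Fourier inversion, $J\phi$ extends to an entire function, and so does $J$. A complex zero of $F$ would give a pole of the meromorphic function $(m-x_0)^2$, so $F$ has no zeros. By Hadamard's factorization theorem, $F$ is the exponential of a polynomial of degree at most two. Thus $m$ is affine. Being periodic, it is constant. Since $\sigma^2m'(y)=\operatorname{Var}(X\mid Y=y)$, the distribution $\rho$ is a point mass.

(ii) Let $\gamma\to0$, $t=\mu^{-1}\sqrt{2\log(1/\gamma)}$ and $k=\lceil1.2t\rceil$. Let $\rho$ put mass $\gamma$ at $k$ and the rest at $0$. Take $\xi\sim\mathrm{SN}(a,b)$ with $a=0.95\mu$ and $b=\sqrt{\mu^2-a^2}$, and output $k\cdot1\{x+\xi>1.1t\}$. This is a $\mu$-scheme by Theorem~\ref{t:sn}, which is proved independently below. Its risk satisfies
\[
r(0)\le k^2e^{-(1.1at)^2/2}\le k^2\gamma^{1.09},\qquad r(k)\le k^2\Pb(\xi\le-0.1t)=o(k^2).
\]
So $V_\mu(\rho)=o(\gamma k^2)$. With Gaussian noise and $X=k$, the posterior log odds of $k$ are
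\[
\log\frac\gamma{1-\gamma}+\frac{k^2}{2\sigma^2}+\frac{kZ}\sigma=\{-0.28+o_P(1)\}\log(1/\gamma).
\]
The posterior mean is then $o_P(k)$, so $V_\mu^G(\rho)\ge(1-o(1))\gamma k^2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:gap}]
The distributions with mean at most $\lambda$ form a compact set. By Lemma~\ref{l:dense}(i), some $\rho$ attains $\overline V_\mu(\lambda)$. Since $V_\mu$ is non-negative and vanishes at point masses, we may take $\rho$ non-degenerate. Apply Theorems~\ref{t:lower} and~\ref{t:strict}(i).
\end{proof}

\section{Proofs for Section~\ref{s:sn}}

Let $f$ be the $\mathrm{SN}(a,b)$ density. The score $Q=-f'(\xi)/f(\xi)$ is distributed as $a|Z|$ with probability $b/(a+b)$, and as $-b|Z|$ with probability $a/(a+b)$.

\begin{lem}\label{l:cx}
Let $Q_1,Q_2$ be independent copies of $Q$. For every convex Lipschitz function $\psi$,
\[
\E\psi(Q_1-Q_2)\le\E\psi(\sqrt{a^2+b^2}\,Z).
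\]
\end{lem}

\begin{proof}
Both variables are symmetric, so we may assume that $\psi$ is even, and hence non-decreasing on $[0,\infty)$. Put
\[
\Psi_t=\E\psi\{t(|Z_1|-|Z_2|)\},\qquad \Psi_\pm=\E\psi(a|Z_1|\pm b|Z_2|).
\]
Then $\Psi_a\ge\Psi_b$ and $\Psi_+\ge\Psi_-$. For $x\ge y\ge0$,
\[
ax-by\ \ge\ a(x-y)\ \ge\ b(x-y)\ \ge\ bx-ay,
\]
and the outer two numbers have the same sum as the inner two. By convexity and evenness,
\[
\psi(ax-by)+\psi(ay-bx)\ge\psi\{a(x-y)\}+\psi\{b(x-y)\}.
\]
This inequality is symmetric in $x$ and $y$. Taking expectations gives $\Psi_-\ge(\Psi_a+\Psi_b)/2$. Conditioning on the signs of $Q_1$ and $Q_2$, we obtain
\[
\E\psi(Q_1-Q_2)=\frac{b^2\Psi_a+a^2\Psi_b+2ab\Psi_+}{(a+b)^2}
\le\frac{(a^2+b^2)\Psi_-+2ab\Psi_+}{(a+b)^2}\le\frac{\Psi_-+\Psi_+}2 .
\]
The first inequality uses $(a^2-b^2)(\Psi_a-\Psi_b)\ge0$, and the second uses $2ab\le a^2+b^2$. The last expression equals $\E\psi(aZ_1+bZ_2)$.
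\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:sn}]
Put $\nu=\sqrt{a^2+b^2}$. Only the two changed cells matter. We bound the derivative of a probability on the scale $\Phi^{-1}$, a device familiar from \citet{BL}.

Let $E\subset\mathbb R^2$ be a Borel set such that neither $E$ nor its complement is null. Put $F(t)=\Pb\{(\xi_1+t,\xi_2-t)\in E\}\in(0,1)$. Differentiate under the integral and apply Lemma~\ref{l:cx}. For every real $z$,
\[
F'(t)=\E\big[1\{(\xi_1+t,\xi_2-t)\in E\}(Q_1-Q_2)\big]
\le\E(Q_1-Q_2-z)_++zF(t)\le\E(\nu Z-z)_++zF(t).
\]
For $z=-\nu\Phi^{-1}(F(t))$, the right side equals $\nu\phi\{\Phi^{-1}(F(t))\}$. Thus $(\Phi^{-1}\circ F)'\le\nu$. Integrating over $[0,1]$ gives \eqref{e:close} with parameter $\nu$.

Conversely, take $E=(z,\infty)\times(-\infty,-z)$ and let $z\to\infty$. For $t\in\{0,1\}$, the normal tail estimate gives $\log F(t)=-\nu^2(z-t)^2/2+O(\log z)$. Hence $\Phi^{-1}(F(t))=-\nu(z-t)+o(1)$, and \eqref{e:close} forces $\mu\ge\nu$.
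\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:sparse}]
\emph{Upper bounds.} Let $D=\Proj(\theta+\xi)-\theta$ and $t=\sqrt{2\Lambda}/a$. We have $\sum_jD_j=0$ and $D_j\ge-\theta_j$. The projection inequality therefore gives
\[
\|D\|^2\le\langle\xi,D\rangle=\langle\xi-t\one,D\rangle\le\|(\xi-t\one)_+\|\,\|D\|+\sum_j\theta_j(t-\xi_j)_+ .
\]
The last sum has expectation at most $n(t+1/b)$. For $z\ge0$,
\[
\E(|Z|-z)_+^2=2\int_0^\infty y^2\phi(y+z)\,dy\le e^{-z^2/2},
\]
so $\E\|(\xi-t\one)_+\|^2\le pa^{-2}e^{-\Lambda}=n\mu/a^2$. Take expectations, apply Cauchy--Schwarz, and solve the resulting quadratic inequality to get
\[
(\E\|D\|^2)^{1/2}\le\frac{\sqrt{n\mu}}a+\Big\{n\Big(\frac{\sqrt{2\Lambda}}a+\frac1b\Big)\Big\}^{1/2}.
\]
The stated choice of $a$ and $b$ gives (i). The choice $a=b=\mu/\sqrt2$ gives $\mathcal R^G\le(1+o(1))\,2n\sqrt\Lambda/\mu$.

\emph{Lower bounds.} We use the block-spike prior that is standard in sparse normal means problems. Let $\nu=\mu$ for general mechanisms, and $\nu=\mu/\sqrt2$ for post-processed Gaussian mechanisms. Fix $\eps\in(0,1)$, and put
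\[
k=\lfloor(1-\eps)\sqrt{2\Lambda}/\nu\rfloor,\qquad s=\lfloor n/k\rfloor,\qquad m=\lfloor(p-1)/s\rfloor .
\]
The assumptions imply that $k\to\infty$, that $sk\sim n$, and that eventually $m\ge e^\Lambda$. Form $s$ disjoint blocks of $m$ cells among the first $p-1$ cells. Independently in each block, put $k$ records in one uniformly chosen cell. Put the remaining $n-sk$ records in cell $p$.

Fix one block and condition on the others. Let $P_j$ be the law of the output $y$ when cell $j$ of the block is chosen. There is a law $P_*$ that is $k\nu$-close to every $P_j$. For a general mechanism, take $P_*=P_1$ and use group privacy. For a post-processed Gaussian mechanism, apply the same post-processing to a normal vector with covariance $\sigma^2I$ whose mean is the table with this block emptied. This works because $k/\sigma=k\nu$.

Let $I(y)$ be the set of cells $j$ in the block with $y_j>\eps k$. If this set has more than $d=1+\eps^{-2}$ elements, replace it by the empty set. If the squared error in the block is less than $(1-\eps)^2k^2$, then the chosen cell belongs to $I(y)$. The function $\alpha\mapsto\Phi\{\Phi^{-1}(\alpha)+k\nu\}$ is increasing and concave, and $\sum_jP_*\{j\in I(y)\}\le d$. Therefore
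\[
\frac1m\sum_{j=1}^mP_j\{j\in I(y)\}\le\Phi\{\Phi^{-1}(d/m)+k\nu\}\to0,
\]
because $\Phi^{-1}(d/m)\le-(1-o(1))\sqrt{2\Lambda}$. Summing over the blocks, the average cost is at least
\[
(1-o(1))(1-\eps)^2sk^2\sim(1-\eps)^3\,n\sqrt{2\Lambda}/\nu .
\]
Letting $\eps\to0$ proves the first two statements of (ii).

Finally, choose $j$ with $w_j^2\le1/p$, and take $\theta=ne_j$. Then $\sigma^2\tau\ge n^2(1-2/p)$. By \eqref{e:js}, the cost of $\M_{rJS}$ is at least an absolute constant times $\min(n^2,p/\mu^2)$. The ratio of this minimum to $n\sqrt\Lambda/\mu$ is $\min(n\mu,e^\Lambda)/\sqrt\Lambda$, which tends to infinity.
\end{proof}

\end{document}
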